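# The Exact Trade-off Between Pull and Push Noise in Smooth Distributed Optimization over Trees and Server-Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies strongly convex distributed optimization over power-limited Gaussian links. Push-Pull methods use one graph to distribute the iterate and another to collect gradients, and the two may have different noise levels. We ask for the best almost sure geometric convergence exponent of each agent, over all protocols. For gradients of Hölder order $\nu>1$, we determine it for every agent of a two-way tree with arbitrary link capacities. We also determine it for a server that transmits by a single broadcast and collects over an arbitrary directed network. The answer is a water-filling formula over Taylor coefficients and does not involve the condition number. It is approached by a Push-Pull method that aggregates derivatives of several orders at graded precisions. The matching bound holds on every directed network and allows arbitrary interaction and coding. It rests on a volume inequality for polynomials whose gradients are prescribed on a set of arbitrary shape. In particular, a server can converge faster than its workers, but on the smooth class it cannot converge geometrically without a path to each of them.

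## I. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
where $f_i$ is known only to agent $i$ and the agents communicate over noisy directed links. The Push-Pull/AB method [2], [3] uses two graphs. Iterates spread over a *pull* graph, and gradient information is collected over a *push* graph. The graphs need only have a common root, so server–worker and hierarchical systems are included.

Several variants tolerate information-sharing noise. Pu [4] obtains convergence to a neighborhood of the solution, and Wang and Başar [5] obtain exact convergence. Zhao, Song and Liu [1] introduce variance-reduced aggregation (VRA). They prove exact convergence under the common-root condition, with mean square rate $\mathcal O(k^{-1+\epsilon})$ in the strongly convex case. Later work gives $\mathcal O(k^{-1})$ on undirected networks [6] and nearly $\mathcal O(k^{-1/3})$ with row-stochastic weights only [7]. If the agents may code their messages, interactive coding makes geometric convergence possible [8], [9], but it does not identify the best exponent.

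Lower bounds are known for computing functions over noisy networks [10] and for the total number of bits in optimization [11], [12]. Quantized second-order methods reduce the dependence on the condition number [13], [14]. Sharp contraction factors are known for a class of quantized gradient methods with one worker and a perfect downlink [15]. Work on bidirectional compression charges for both directions and improves the complexity of first-order methods [16], [17]. None of these results says how much of one direction can be exchanged for the other.

That question is visible in [1], where the two graphs carry separate noises that are treated by different mechanisms. For averaging it has a trivial answer. Workers can stream their data to the root, so the root needs no pull link. In optimization, a worker must learn where its function matters. This leads to the following question.

> *Given the noise on the pull links and on the push links, how fast can each agent converge?*

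To state the answer, let $N_j=\binom{d+j}{j+1}$ be the number of monomials of degree $j+1$ in $d$ variables. For $A,a,b>0$ and $\nu\in[1,\infty]$, put
$$\Psi(E,A)=\sum_{j\ge0}N_j\,(E-jA)_+,\qquad \Phi_\nu(a,b)=\max\{E\ge0:\ \Psi(E,a/d)\le b,\ E\le \nu a/d\}. \tag{2}$$
Suppose a server has pull capacity $a$ and push capacity $b$ to one worker, and the gradients have Hölder order $\nu>1$. Then the server can attain error $2^{-Ek}$ for every $E<\Phi_\nu(a,b)$, and for no larger $E$ than $\Phi_\nu(a,b)$. The contributions are as follows. All concern strongly convex problems, power-limited Gaussian links and almost sure asymptotic rates.

- We prove the bound $\Phi_\nu$ for every protocol on every directed network, in terms of any two nested cuts (Theorem 3). For gradients that are only Lipschitz, it equals $\min\{a,b\}/d$.
- For $\nu>1$ we give a Taylor aggregation based Push-Pull method (TA-PP). It needs no knowledge of the Lipschitz or strong convexity constants and converges globally (Theorem 2).
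- For $\nu>1$ the two results meet. They give the exponent of every agent on a two-way tree, and one run of TA-PP approaches all these exponents at once (Theorem 4). They also give the exponent of a root whose only outgoing link is a pull broadcast. The value is exact when no other agent has a pull link, and is within an explicit factor otherwise (Theorem 5).

Several ingredients are borrowed. Quantizing Taylor coefficients at graded precisions goes back to Kolmogorov and Tikhomirov [18]. Sending corrections to an estimate kept by the receiver is the principle behind VRA and [13]–[15]. Separate bounds on the two sides of a rectangle are the richness method of Miltersen et al. [19]. Our volume inequality is related to Zaharjuta's treatment of the transfinite diameter [20] and to Gressman's nonconcentration inequalities [21]. To our knowledge, the law (2) and its converse are new.

Section II gives the model and Section III the method. Section IV analyzes its convergence. Section V proves the bound for all protocols, and Section VI derives the optimal exponents. Section VII evaluates them in an example.

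## II. Notation and Preliminary Conditions

The agents form the set $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. We use multi-index notation, and $\lfloor\cdot\rfloor$ acts coordinatewise. The letter $C$ denotes constants that may depend on the instance but not on time.

**Assumption 1 (objective function, order $\nu$).** Each $f_i$ is convex with Lipschitz gradient, and $f$ is $\mu$-strongly convex for some $\mu>0$. For $1\le\nu<\infty$ and $\ell=\lceil\nu\rceil-1$, the map $\nabla f_i$ has bounded derivatives of orders $1,\dots,\ell$, and its $\ell$-th derivative is Hölder continuous with exponent $\nu-\ell$. Order $\nu=\infty$ means that this holds for every finite order.

Thus $\nu=1$ means Lipschitz gradients and $\nu=2$ adds Lipschitz Hessians. Ridge regression and regularized logistic regression have $\nu=\infty$. The minimizer of $f$ is denoted by $x^*$.

**Assumption 2 (links and noise).** There are finitely many links. Each link $e$ has one sender and one or more receivers. In round $k$ the sender chooses $v_{e,k}\in\mathbb R^d$, and the receivers observe
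$$Y_{e,k}=v_{e,k}+\xi_{e,k},\qquad \xi_{e,k}\sim\mathcal N(0,\sigma_e^2\mathbf I),\quad \sigma_e>0.$$
The noises are independent across links and rounds. Almost surely, $\limsup_k k^{-1}\sum_{t\le k}\|v_{e,t}\|^2\le dP$.

The capacity of $e$ is $c_e=\frac d2\log_2(1+P/\sigma_e^2)$ bits per round. A link with several receivers models the pull step of [1]. Some power constraint is needed, since amplification would otherwise remove the noise. A link *enters* a set of agents if its sender is outside the set and some receiver is inside. It *leaves* the set if its sender is inside and some receiver is outside.

A *protocol* is any collection of measurable rules of the following kind. A signal sent in round $k$ depends on the sender's objective, its observations before round $k$, and a shared random seed independent of the noise. The estimate $x_{i,k}$ depends on $f_i$, the seed, and the observations of agent $i$ up to round $k$. The rules may depend on the network.

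**Definition 1.** A number $E>0$ is *achievable* for agent $i$ if some protocol has the following property: for every instance satisfying Assumption 1, almost surely $\|x_{i,k}-x^*\|\le2^{-Ek}$ for all large $k$. The supremum of these numbers is $E_i^*$, with $E_i^*=0$ if there are none.

The function $\Psi$ is continuous, homogeneous of degree one, increasing in $E$ and nonincreasing in $A$. Also $\Psi(E,A)\ge dE$, with equality for $E\le A$. It follows that
$$\Phi_\nu(a,b)\le b/d,\qquad \Phi_\nu(a,sb)\le s\,\Phi_\nu(a,b)\quad(s\ge1). \tag{3}$$

## III. A Taylor Aggregation Based Push-Pull Method

In this section and the next, $\nu>1$. Fix a root $r$, a spanning *pull tree* directed away from $r$, and a spanning *push tree* directed toward $r$. Choose $E>0$ and $A_i>0$ for $i\ne r$ such that
$$1<\nu_i:=E/A_i\le\nu,\qquad A_i\le A_{i'}\ \text{ whenever } i'\ne r \text{ is the parent of } i \text{ in either tree}. \tag{4}$$
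Put
$$T_t=\frac{t(t+1)}2,\quad \Delta_t=2^{-ET_t},\quad \delta_{i,t}=2^{-\lceil A_iT_t\rceil},\quad J_i=\lceil\nu_i\rceil-1,\quad H=2n.$$
The ratio $\Delta_t/\delta_{i,t}^{\nu_i}$ lies in $[1,2^{\nu_i}]$.

---

**Algorithm 1: Taylor Aggregation based Push-Pull (TA-PP)**

Initialize $w_1=\dots=w_H=0$, $y_{i,0}=0$ and $p_{i,0}\equiv0$. For stages $t=1,2,\dots$:

1. **Pull.** Let $y_{i,t}=\delta_{i,t}\lfloor w_t/\delta_{i,t}\rfloor$. Agent $i\ne r$ receives the integer vector $(y_{i,t}-y_{i,t-1})/\delta_{i,t}$ from its pull parent.

2. **Push.** Each agent forms $F_{i,t}=f_i+\sum_{i'}p_{i',t}$, where the sum is over its push children. Agent $i\ne r$ sends to its push parent the integers
$$z_{i,t,\alpha}=\left\lfloor\frac{\partial^\alpha(F_{i,t}-p_{i,t-1})(y_{i,t})}{\alpha!\,\Delta_t\,\delta_{i,t}^{1-|\alpha|}}\right\rfloor,\qquad 1\le|\alpha|\le J_i+1.$$
Both agents set
$$p_{i,t}(x)=p_{i,t-1}(x)+\sum_\alpha z_{i,t,\alpha}\,\Delta_t\,\delta_{i,t}^{1-|\alpha|}(x-y_{i,t})^\alpha.$$

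3. **Update.** The root takes $w_{t+H}$ to be the lexicographically first minimizer of $F_{r,t}$ over the ball $\|x-w_t\|\le1/t$.

The root outputs its latest $w$, and agent $i\ne r$ outputs its latest $y_i$.

---

The dyadic grids are nested. By (4), both parents of $i$ can therefore compute $y_{i,t}$ from their own points. The lag $H$ lets successive stages overlap in time.

The idea is the following. After $k$ rounds, agent $i$ knows $x^*$ to within about $2^{-A_ik}$. It describes its gradient on a ball of this radius to accuracy $2^{-Ek}$. A Taylor coefficient of degree $j+1$ then needs $(E-jA_i)k$ bits, which explains $\Psi$.

Let $G_i$ be the sum of the objectives in the push subtree of $i$. The next theorem shows that $p_{i,t}$ tracks $G_i$, whatever the root does.

**Theorem 1.** *Suppose that Assumption 1 and (4) hold. For an arbitrary sequence $\{w_t\}$, all $i\neq r$, $t\ge1$, $x\in\mathbb R^d$ and $1\le|\alpha|\le J_i+1$,*
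$$|\partial^\alpha(p_{i,t}-G_i)(x)|\le C\big(\delta_{i,t}+\|x-w_t\|\big)^{\nu_i+1-|\alpha|}. \tag{5}$$

*Proof.* We use induction from the leaves of the push tree. Write $y=y_{i,t}$ and $\delta=\delta_{i,t}$, so that $\|y-w_t\|\le\sqrt d\,\delta$. A push child $i'$ has $\delta_{i',t}\ge\delta$ and $J_{i'}\ge J_i$. By (5) for $i'$,
$$|\partial^\alpha(p_{i',t}-G_{i'})(y)|\le C\Delta_t\delta_{i',t}^{1-|\alpha|}\le C\Delta_t\delta^{1-|\alpha|}.$$
Summing over the children gives
$$|\partial^\alpha(F_{i,t}-G_i)(y)|\le C\Delta_t\delta^{1-|\alpha|}. \tag{6}$$
The rounding in step 2 gives a bound of the same form for $p_{i,t}-F_{i,t}$. Hence $|\partial^\alpha(p_{i,t}-G_i)(y)|\le C\delta^{\nu_i+1-|\alpha|}$ for $1\le|\alpha|\le J_i+1$.

Now expand $\partial^\alpha(p_{i,t}-G_i)$ at $y$ to order $J_i+1-|\alpha|$. The polynomial $p_{i,t}$ has degree at most $J_i+1$ and leaves no remainder. The derivatives of $G_i$ of order $J_i+1$ are bounded and Hölder continuous with an exponent of at least $\nu_i-J_i$. They are therefore globally Hölder continuous with exponent $\nu_i-J_i$, and the remainder is at most $C\|x-y\|^{\nu_i+1-|\alpha|}$.

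The term of order $s$ is at most $C\delta^{\nu_i+1-|\alpha|-s}\|x-y\|^s$, and the exponent of $\delta$ is positive. So every term is at most $C(\delta+\|x-y\|)^{\nu_i+1-|\alpha|}$. This gives (5). ∎

It remains to carry the integers over noisy links. Divide time into blocks, with $m$ rounds in block $m$. A *pipe of rate $\kappa$* is an error-free first-in-first-out queue that delivers up to $\lfloor\kappa m\rfloor$ bits during block $m$.

**Lemma 1.** *Suppose that Assumption 2 holds and the network is strongly connected. Assign to each link $e$ finitely many pipes of total rate less than $c_e$. Any protocol for these pipes can be implemented so that, almost surely, all agents restart it at one finite block $\tau$ and run it from then on without errors or further restarts.*

*Proof.* We use the Gaussian channel coding theorem [22]. For every $R<c_e$ and all large $m$, there is a code that carries $\lfloor Rm\rfloor$ bits in $m$ rounds, has codeword energy at most $mdP$, and has maximal error probability exponentially small in $m$. Start at a block $m_1$ large enough to leave room for a header of $\mathcal O(\log m)$ bits. The power constraint holds. By the Borel–Cantelli lemma, only finitely many blocks are decoded incorrectly.

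Agent $i$ keeps a restart time $\tau_i$, initially $m_1$. It starts the protocol afresh at block $\tau_i$. It idles if it learns this time too late or cannot parse a message. Each sender keeps a record of all bits sent on a link, headers included, and each receiver keeps a copy of what it decoded.

The header of block $m$ contains the number of bits in each pipe and the sender's $\tau_i$. For $m>m_1$ it also repeats one earlier bit of the record, according to a fixed schedule that visits every position infinitely often. A receiver whose copy disagrees with this bit overwrites it and raises an alarm. At the end of block $m$, agent $i$ replaces $\tau_i$ by the maximum of its old value, the received values truncated at $m+n-1$, and, if it raised an alarm, $m+n$.

If no decoding error occurs, take $\tau=m_1$. Otherwise, after the last error the copies contain finitely many wrong bits, and at least one. Each is eventually corrected with an alarm, and no other alarms occur. So there is a last alarm, in a block $m^*$ later than the last error. At the end of this block the largest restart time is $m^*+n$. It reaches every agent within the next $n-1$ blocks and never increases. Take $\tau=m^*+n$. ∎

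## IV. Convergence Analysis of TA-PP

We first analyze the iterates with exact message delivery.

**Lemma 2.** *Under Assumption 1 and (4), $\|w_{t+H}-x^*\|=\mathcal O(\Delta_t)$. Consequently, $\|w_t-x^*\|$ and $\|y_{i,t}-x^*\|$ are $\mathcal O(\delta_{i,t})$ for every $i\ne r$.*

*Proof.* Let $F=nf$, which is $\mu$-strongly convex, and let $\bar\nu=\min_i\nu_i>1$. By Theorem 1,
$$\|\nabla F_{r,t}(x)-\nabla F(x)\|\le C\big(\Delta_t+\|x-w_t\|^{\bar\nu}\big)\qquad(\|x-w_t\|\le1). \tag{7}$$
On the ball of step 3, the right side is at most some $\eta_t=o(1/t)$. Put $D_t=\|w_t-x^*\|$ and $\Gamma_t=F(w_t)-F(x^*)\ge\mu D_t^2/2$. We treat each residue class of $t$ modulo $H$ separately and take $t$ large.

Suppose that $D_t>1/t$. Compare $w_{t+H}$ with the point at distance $1/t$ from $w_t$ in the direction of $x^*$. Convexity and (7) give
$$\Gamma_{t+H}\le\Gamma_t-\frac{\Gamma_t}{tD_t}+\frac{2\eta_t}t.$$
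Moreover, $\Gamma_t/D_t\ge\sqrt{\mu\Gamma_t/2}\ge\mu/(2t)\ge4\eta_t$. Hence $\sqrt{\Gamma_{t+H}}\le\sqrt{\Gamma_t}-\sqrt{\mu/2}/(4t)$. The harmonic series diverges, so the class contains arbitrarily large $t$ with $D_t\le1/t$.

For such $t$, the point $x^*$ is feasible in step 3. Thus $\langle\nabla F_{r,t}(w_{t+H}),w_{t+H}-x^*\rangle\le0$. Strong convexity and (7) yield
$$\mu D_{t+H}\le C\big(\Delta_t+(D_t+D_{t+H})^{\bar\nu}\big).$$
Since $D_{t+H}\le2/t$, we can absorb its contribution to the right side. This gives $D_{t+H}\le C_1(\Delta_t+D_t^{\bar\nu})\le1/(t+H)$. The condition $D_t\le1/t$ therefore persists. With $\nu'=(1+\bar\nu)/2$, we obtain for all large $t$ in the class
$$D_{t+H}\le\max\{2C_1\Delta_t,\ D_t^{\nu'}\}.$$

Because $T_{t-H}/T_t\to1$, the inequality $D_t\le2C_1\Delta_{t-H}$ persists once it holds at a large $t$. If it never held, we would have $D_{t+H}\le D_t^{\nu'}$ for all large $t$. Then $D_t$ would decay doubly exponentially, which contradicts $D_t>2C_1\Delta_{t-H}$. This proves the first claim. The second follows from $A_i<E$. ∎

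Encode each integer $z$ by a prefix code of length $\log_2(1+|z|)+\mathcal O(\log\log(4+|z|))$ [23].

**Lemma 3.** *Under Assumption 1 and (4), $|z_{i,t,\alpha}|\le C2^{(E-jA_i)t}$ for $|\alpha|=j+1$. In stage $t$, agent $i$ receives at most $dA_it+\mathcal O(\log t)$ pull bits and sends at most $\Psi(E,A_i)t+\mathcal O(\log t)$ push bits.*

*Proof.* By Lemma 2, both $\|y_{i,t}-y_{i,t-1}\|$ and $\|y_{i,t}-w_{t-1}\|$ are at most $C\delta_{i,t-1}$. Also $\delta_{i,t-1}/\delta_{i,t}\le2^{A_it+1}$. This bounds the $d$ pull integers.

Apply (6) at stage $t$ and (5) at stage $t-1$. We get
$$|\partial^\alpha(F_{i,t}-p_{i,t-1})(y_{i,t})|\le C\delta_{i,t}^{\nu_i-j}+C\delta_{i,t-1}^{\nu_i-j}.$$
The quantization step is of order $\delta_{i,t}^{\nu_i-j}$, so the bound on $z_{i,t,\alpha}$ follows. Finally, $\sum_{j=0}^{J_i}N_j(E-jA_i)=\Psi(E,A_i)$. ∎

**Theorem 2.** *Suppose that (a) Assumptions 1 and 2 and (4) hold, (b) for each $i\ne r$, the pull pipe into $i$ has rate greater than $dA_i$ and the push pipe out of $i$ has rate greater than $\Psi(E,A_i)$, and (c) the pipes on each link have total rate below its capacity. Then TA-PP satisfies, almost surely,*
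$$\|x_{r,k}-x^*\|\le2^{-Ek+\mathcal O(\sqrt k)},\qquad\|x_{i,k}-x^*\|\le2^{-A_ik+\mathcal O(\sqrt k)}\quad(i\ne r).$$

*Proof.* The two trees make the network strongly connected, so Lemma 1 applies. Consider the run that starts at block $\tau$. By Lemma 3, there is $m_0\ge\tau$ such that every stage-$t$ message has length at most $\kappa(m_0+t)$, where $\kappa$ is the rate of its pipe.

Give the pull message into an agent of pull depth $l$ the position $h=l-1$. Give the push message out of an agent of push depth $l$ the position $h=2n-2-l$. We claim that a stage-$t$ message of position $h$ is delivered by the end of block $m_0+t+h$.

This follows by induction on $t+h$. The message needs only $w_t$, messages of smaller position from stages up to $t$, and the delivery of earlier messages on its own pipe. The point $w_t$ is computed from stages up to $t-H$, and all positions are less than $H$. So everything is available at the start of block $m_0+t+h$, and the message fits in this block.

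By round $k$, the agents have therefore completed a stage $t$ with $T_t\ge k-\mathcal O(\sqrt k)$. Lemma 2 finishes the proof. ∎

## V. A Bound for All Protocols

A general protocol need not confine $x^*$ to a ball. Its pull messages may describe a scattered set or a thin neighborhood of a curve, and they may depend on all earlier replies. The next lemma shows that no shape improves on a ball at the exponential scale.

Fix $q\ge0$. Let $\mathcal I=\{\alpha:1\le|\alpha|\le q+1\}$, and put $h_u(\theta)=\sum_{\alpha\in\mathcal I}u_\alpha\theta^\alpha$ for $u\in[0,1]^{\mathcal I}$. For a density $\rho$ we write $\rho(S)=\int_S\rho$.

**Lemma 4 (volume inequality).** *Let $\rho$ be a probability density on $[0,1]^d$ and $g:[0,1]^d\to\mathbb R^d$ a measurable map. Let $s\ge0$, $\Delta>0$ and $\gamma\in(0,1)$, and put*
$$S_u=\{\theta:\ \rho(\theta)\le2^s,\ \|\nabla h_u(\theta)-g(\theta)\|\le\Delta\}.$$
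*Then, with $C$ depending only on $d$, $q$ and $\gamma$,*
$$\operatorname{vol}\{u:\rho(S_u)\ge\gamma\}\le C(1+s)^C\prod_{j=0}^q\big(\Delta\,2^{js/d}\big)^{N_j}.$$

*Proof.* **Step 1: regular pieces.** Let $\rho_l$ be the conditional density of $\theta_l$ given $\theta_{l+1},\dots,\theta_d$. Then $\rho=\prod_l\rho_l$ almost surely. The set where $\rho_l<\gamma/(2d)$ for some $l$ has mass at most $\gamma/2$.

On the rest of $\{\rho\le2^s\}$, each $\rho_l$ lies between $\gamma/(2d)$ and $2^s(2d/\gamma)^{d-1}$. This part splits into at most $M=C(1+s)^d$ pieces $G$, on each of which
$$2^{s_l-1}<\rho_l\le2^{s_l}\quad(1\le l\le d),\qquad\sum_ls_l\le s+d,$$
for a fixed integer vector $\mathbf s=(s_1,\dots,s_d)$.

Put $\gamma'=\gamma/(2M)$. If $\rho(S_u)\ge\gamma$, then for some piece $G$ the point $u$ belongs to
$$B_G=\{u:\rho(S_u\cap G)\ge\gamma'\}.$$
This set is compact by the reverse Fatou lemma. Fix $G$.

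**Step 2: small values of a polynomial.** Order monomials lexicographically, with $\theta_1$ most significant. Let $Q$ have leading term $c\,\theta^\beta$. We claim that for every $\eta>0$,
$$\rho\Big(G\cap\big\{|Q|<|c|\,\eta^{|\beta|}2^{-\langle\beta,\mathbf s\rangle}\big\}\Big)\le2|\beta|\eta. \tag{8}$$

Put $Q_1=Q$, and let $Q_{l+1}$ be the leading coefficient of $Q_l$ as a polynomial in $\theta_l$. Then $Q_{d+1}=c$. For almost all fixed $\theta_{l+1},\dots,\theta_d$, the ratio $Q_l/Q_{l+1}$ is a monic polynomial of degree $\beta_l$ in $\theta_l$. Its modulus is below $(\eta2^{-s_l})^{\beta_l}$ only within distance $\eta2^{-s_l}$ of a complex root. These values of $\theta_l$ have total length at most $2\beta_l\eta2^{-s_l}$. Since $\rho_l\le2^{s_l}$ on $G$, they contribute mass at most $2\beta_l\eta$. A union bound over $l$ proves (8).

**Step 3: separation.** Take $\eta=\gamma'^2/(8(q+1))$, and define
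$$\omega_\alpha=2\Delta\,\eta^{-q}\,2^{(1-1/|\alpha|)\langle\alpha,\mathbf s\rangle}.$$
Suppose that $u$ and $u'$ agree in all coefficients above $\alpha$, and that $|u_\alpha-u'_\alpha|>\omega_\alpha$. Among the indices $l$ with $\alpha_l\ge1$, choose one with the largest $s_l$. Then $s_l\ge\langle\alpha,\mathbf s\rangle/|\alpha|$.

The polynomial $Q=\partial_l(h_u-h_{u'})$ has leading term $\alpha_l(u_\alpha-u'_\alpha)\theta^\beta$, where $\beta$ is obtained from $\alpha$ by lowering $\alpha_l$ by one. Thus $|\beta|\le q$ and $\langle\beta,\mathbf s\rangle\le(1-1/|\alpha|)\langle\alpha,\mathbf s\rangle$. The threshold in (8) therefore exceeds $2\Delta$. On $S_u\cap S_{u'}$ we have $|Q|\le2\Delta$, so
$$\rho(S_u\cap S_{u'}\cap G)\le2q\eta\le\gamma'^2/4.$$

There cannot be $\lceil2/\gamma'\rceil$ sets of mass at least $\gamma'$ whose pairwise intersections are this small. By inclusion–exclusion, their union would have mass at least $2-3/4>1$. Hence, once the coefficients above $\alpha$ are fixed, the values of $u_\alpha$ occurring in $B_G$ are covered by at most $2/\gamma'$ intervals of length $2\omega_\alpha$.

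**Step 4: volume.** Apply Fubini's theorem to the successive coordinate projections of $B_G$, in decreasing lexicographic order. This gives
$$\operatorname{vol}B_G\le\prod_{\alpha\in\mathcal I}\frac{4\omega_\alpha}{\gamma'}.$$
By symmetry, the multi-indices of degree $j+1$ sum to $N_j\frac{j+1}d(1,\dots,1)$. Therefore
$$\sum_{|\alpha|=j+1}\Big(1-\frac1{|\alpha|}\Big)\langle\alpha,\mathbf s\rangle=\frac{jN_j}d\sum_ls_l\le\frac{jN_j(s+d)}d.$$
The quantities $M$, $1/\gamma'$ and $1/\eta$ are polynomial in $1+s$. Summing over the pieces completes the proof. ∎

For the rest of this section, fix an agent $r$ and sets $\emptyset\ne U\subseteq W\subseteq\mathcal V\setminus\{r\}$. Let $a>0$ be at least the total capacity of the links entering $W$. Let $b>0$ be at least the total capacity of the links leaving $U$.

**Lemma 5.** *Let $\theta$ and $u$ be independent random parameters, independent of the noise and the seed. Suppose that $f_r$ depends only on $\theta$, that the objective of one agent $i_0\in U$ depends only on $u$, and that the other objectives are fixed. Under Assumption 2, for every protocol there are random variables $\Pi_k$ such that:*

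*(i) $x_{r,k}$ is a function of $(\theta,\Pi_k)$;*

*(ii) given $\Pi_k$, the parameters $\theta$ and $u$ are independent, with densities $\rho_k$ and $\pi_k$ relative to their prior laws;*

*(iii) for every $\epsilon>0$, with probability tending to one, $\rho_k(\theta)\le2^{(a+\epsilon)k}$ and $\pi_k(u)\le2^{(b+\epsilon)k}$.*

*Proof.* Let $\mathcal L_1$ be the set of links entering $W$ and $\mathcal L_2$ the set of links leaving $U$. These sets are disjoint because $U\subseteq W$. Let $\Pi_k$ consist of the seed, all noises on other links, and the outputs of $\mathcal L_1\cup\mathcal L_2$ up to round $k$.

The agents outside $U$ can be simulated from $(\theta,\Pi_k)$, which proves (i). The agents in $W$ can be simulated from $(u,\Pi_k)$. Hence the round-$t$ inputs of $\mathcal L_1$ are functions of $(\theta,\Pi_{t-1})$, and those of $\mathcal L_2$ are functions of $(u,\Pi_{t-1})$.

Let $\mathbb Q$ be the law of $\Pi_k$ in which these outputs are replaced by independent $\mathcal N(0,(P+\sigma_e^2)\mathbf I)$ vectors. Write $\phi_{\sigma^2}$ for the density of $\mathcal N(0,\sigma^2\mathbf I)$. Relative to the product of $\mathbb Q$ and the priors, $(\theta,u,\Pi_k)$ has density $\Lambda_1(\theta,\Pi_k)\Lambda_2(u,\Pi_k)$, where
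$$\Lambda_l=\prod_{e\in\mathcal L_l}\prod_{t\le k}\frac{\phi_{\sigma_e^2}(Y_{e,t}-v_{e,t})}{\phi_{P+\sigma_e^2}(Y_{e,t})}.$$
Let $Z_l(\Pi_k)$ be the prior mean of $\Lambda_l$. Then (ii) holds with $\rho_k=\Lambda_1/Z_1$ and $\pi_k=\Lambda_2/Z_2$.

Integrating over the rounds in reverse order gives $\mathbb E_{\mathbb Q}Z_l=1$. Consequently,
$$\mathbb P(Z_1<2^{-\epsilon k/2})=\mathbb E_{\mathbb Q}\big[Z_1Z_2\mathbf 1\{Z_1<2^{-\epsilon k/2}\}\big]\le2^{-\epsilon k/2},$$
and the same holds for $Z_2$.

The contribution of link $e$ to $\ln\Lambda_l$ is
$$kc_e\ln2-\sum_{t\le k}\frac{\|\xi_{e,t}\|^2}{2\sigma_e^2}+\sum_{t\le k}\frac{\|v_{e,t}+\xi_{e,t}\|^2}{2(P+\sigma_e^2)}.$$
The local martingale $\sum_t\langle v_{e,t},\xi_{e,t}\rangle$ has predictable variation $\mathcal O(k)$, so it is $o(k)$ almost surely. By the law of large numbers and the power constraint, the contribution is at most $kc_e\ln2+o(k)$ almost surely. This proves (iii). ∎

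**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $\nu\in[1,\infty]$. On every network, and for all $r,U,W,a,b$ as above,*
$$E_r^*\le\Phi_\nu(a,b).$$
*This remains true if $f$ is known to have condition number at most $3$.*

*Proof.* Let $h$ be compactly supported, with $\nabla h$ of order $\nu$ and $\frac12$-Lipschitz. Let $\theta$ be uniform on $[0,1]^d$. Take $i_0\in U$ and set
$$f_r(x)=-\langle\theta,x\rangle,\qquad f_{i_0}=\big(\tfrac12\|\cdot\|^2+h\big)^*,$$
where $*$ denotes the convex conjugate. All other objectives are zero.

The map $\nabla f_{i_0}=(\mathrm{id}+\nabla h)^{-1}$ is $2$-Lipschitz and $\frac23$-strongly monotone. It equals the identity outside a compact set, and the inverse function theorem gives it the regularity of $\nabla h$. So Assumption 1 holds, the condition number is at most $3$, and
$$x^*=\theta+\nabla h(\theta).$$

Let $E$ be achievable. Call round $k$ *successful* if $\|x_{r,k}-x^*\|\le2^{-Ek}$. For any random choice of $h$, the probability of success tends to one. We show that both constraints in (2) are necessary for this.

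**(a) The constraint $\Psi(E,a/d)\le b$.** Suppose that it fails. Let $q$ be the largest integer with $qa/d<E$. Choose $\epsilon>0$ so that
$$\sum_{j=0}^qN_j\big(E-j(a+\epsilon)/d\big)>b+\epsilon. \tag{9}$$
Take $h=c_0\chi h_u$. Here $u$ is uniform on $[0,1]^{\mathcal I}$, $\chi$ is a smooth cutoff equal to one near the unit cube, and $c_0>0$ is small.

Condition on $\Pi_k$ from Lemma 5. Apply Lemma 4 with
$$\rho=\rho_k,\qquad s=(a+\epsilon)k,\qquad g(\theta)=(x_{r,k}-\theta)/c_0,\qquad\Delta=2^{-Ek}/c_0.$$
By conditional independence, the probability that round $k$ is successful and both bounds in Lemma 5(iii) hold is at most
$$\gamma+2^{(b+\epsilon)k}\operatorname{vol}\{u:\rho_k(S_u)\ge\gamma\}.$$
By Lemma 4 and (9), the second term tends to zero uniformly in $\Pi_k$. Since $\gamma$ is arbitrary, the probability of success tends to zero. This is a contradiction.

**(b) The constraint $E\le\nu a/d$, for $\nu<\infty$.** Suppose that $E>\nu(a+2\epsilon)/d$ for some $\epsilon>0$. Let
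$$\psi(y)=\prod_{l=1}^d\exp\Big(-\frac1{y_l(1-y_l)}\Big)$$
on $(0,1)^d$, and let $\psi=0$ elsewhere. Take independent $u_{l,z}$, uniform on $[0,1]$, and put
$$h(y)=c_0\sum_{l\ge1}l^{-2}2^{-l(\nu+1)}\sum_{z\in\{0,\dots,2^l-1\}^d}u_{l,z}\,\psi(2^ly-z).$$
The gradient of level $l$ has Lipschitz constant and order-$\nu$ Hölder norm at most $Cc_0l^{-2}$. So $h$ is admissible for small $c_0$.

At round $k$, take $l=\lceil(a+2\epsilon)k/d\rceil$. For $\gamma>0$, let $X$ be the set of $\theta$ with $\|\nabla\psi(2^l\theta-\lfloor2^l\theta\rfloor)\|\ge\gamma$. Its volume does not depend on $l$ and tends to one as $\gamma\to0$.

Condition on $\Pi_k$. Let $\lambda_k$ be the probability that round $k$ is successful, $\theta\in X$, and both bounds in Lemma 5(iii) hold. Draw $u$ from $\pi_k$, and independently draw $\theta^1,\dots,\theta^N$ from $\rho_k$. By Jensen's inequality, $\lambda_k^N$ is at most the probability that all $N$ pairs $(\theta^m,u)$ satisfy these conditions.

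On this event the densities are bounded. The part of it in which two points share a dyadic cube of side $2^{-l}$ therefore has probability at most
$$N^22^{(a+\epsilon)k-ld}\le N^22^{-\epsilon k}.$$
Now suppose that the cubes are distinct, and fix the coefficients of all levels other than $l$. Each of the $N$ successes confines a different $u_{l,z}$ to an interval of length at most
$$\omega_k=\frac{2\,l^2\,2^{l\nu-Ek}}{c_0\gamma},$$
which is exponentially small in $k$. Hence
$$\lambda_k^N\le N^22^{-\epsilon k}+2^{(b+\epsilon)k}\omega_k^N.$$
For a large fixed $N$, this tends to zero uniformly in $\Pi_k$. The upper limit of the probability of success is then at most $1-\operatorname{vol}X$. Letting $\gamma\to0$ gives a contradiction. ∎

For $\nu=1$ the bound is $\min\{a,b\}/d$. So with Lipschitz gradients alone, no improvement of the push links can carry the root past the limit $a/d$ set by the pull links.

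## VI. Optimal Convergence Exponents

Throughout this section, $\nu>1$. We first remove the strict inequalities from Theorem 2. Suppose that $0<\bar A_i\le\bar E\le\nu\bar A_i$, and that the $\bar A_i$ are monotone as in (4). For $\epsilon\in(0,1)$, set
$$E=(1-\epsilon)\bar E,\qquad A_i=(1-\epsilon)\min\{\bar A_i,\bar E/\nu_0\}. \tag{10}$$
Choose $\nu_0\in(1,\nu]$ close enough to one. Then (4) holds, and by continuity and homogeneity,
$$(1-\epsilon)^2\bar A_i\le A_i<\bar A_i,\qquad\Psi(E,A_i)<\Psi(\bar E,\bar A_i).$$

A *two-way tree* is a network obtained from an undirected tree by placing one single-receiver link in each direction on every edge. The capacities are arbitrary positive numbers. For $i\ne r$, let $a_{r,i}$ be the smallest capacity on the directed path from $r$ to $i$. Let $b_{r,i}$ be the capacity of the first link on the path from $i$ to $r$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $\nu\in(1,\infty]$ on a two-way tree. Then every agent $r$ has*
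$$E_r^*=\min_{i\ne r}\Phi_\nu(a_{r,i},b_{r,i}).$$
*For every $\epsilon\in(0,1)$, a single run of TA-PP achieves $(1-\epsilon)E_i^*$ for all agents $i$ simultaneously.*

*Proof.* Denote the right side by $E_r^\circ$, and root the tree at $r$. Given $i$, let $U$ be the subtree of $i$. Let $W$ be the subtree below a link that attains $a_{r,i}$. Theorem 3 gives $E_r^*\le\Phi_\nu(a_{r,i},b_{r,i})$, so $E_r^*\le E_r^\circ$.

For the other direction, choose $r$ to maximize $E_r^\circ$. Put $\bar E=E_r^\circ$ and $\bar A_i=\min\{\bar E,a_{r,i}/d\}$. These numbers are nonincreasing away from $r$, and $\bar E\le\nu\bar A_i$. The link into $i$ from its parent has capacity at least $d\bar A_i$. The reverse link has capacity
$$b_{r,i}\ge\Psi(\bar E,a_{r,i}/d)=\Psi(\bar E,\bar A_i).$$
By (10) and Theorem 2, one run approaches the exponent $\bar E$ at $r$ and $\bar A_i$ at every other agent.

It remains to show that $E_i^\circ\le\bar A_i$. The choice of $r$ gives $E_i^\circ\le\bar E$. Every link $e$ on the path from $r$ to $i$ points toward $i$, so (3) gives $E_i^\circ\le c_e/d$. Hence $E_i^\circ\le a_{r,i}/d$. ∎

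Theorem 4 shows that the agents of a tree do not compete for accuracy. A Push-Pull scheme with one suitably chosen root is optimal for all of them. With two agents, the exponents are $\Phi_\nu(a,b)$ and $\Phi_\nu(b,a)$.

We now turn to general pull and push graphs. Each agent that has out-neighbors in the pull graph has one pull link of capacity $a$, heard by all of them. Each edge of the push graph is a single-receiver link of arbitrary capacity. As in [1], there is a common root $r$: it reaches every agent by pull links, and every agent reaches it by push links. Let
$$\lambda=\min_{\emptyset\ne U\subseteq\mathcal V\setminus\{r\}}\ \sum_{\text{push links } e \text{ leaving } U}c_e,$$
and let $s$ be the number of pull links that leave some minimizing set $U$.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold with $\nu\in(1,\infty]$ on such a network. Then $E_r^*\ge\Phi_\nu(a,\lambda)$. If $r$ sends on no push link, then*
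$$\Phi_\nu(a,\lambda)\le E_r^*\le\Big(1+\frac{sa}\lambda\Big)\Phi_\nu(a,\lambda),$$
*and if also $\lambda\ge a$, then $E_i^*=a/d$ for every $i\ne r$. In particular, if $r$ sends on no push link and is the only agent with a pull link, then $E_r^*=\Phi_\nu(a,\lambda)$ for every push graph.*

*Proof.* Put $\bar E=\Phi_\nu(a,\lambda)$ and $\bar A_i=\min\{\bar E,a/d\}$. Obtain $E$ and a common value $A$ from (10), and choose $\lambda'$ with $\Psi(E,A)<\lambda'<\lambda$. We simulate Algorithm 1 with $r$ as the parent of every agent in both trees.

All pull messages of a stage coincide. They are relayed along a spanning tree of the pull graph, over pipes whose rate lies between $dA$ and $a$. All agents also use the same centers and quantization steps. The root therefore needs only the sums $\sum_iz_{i,t,\alpha}$.

These sums can be computed over a packing of trees, as in [25]. Replace each push link by $\lceil c_eM/\lambda'\rceil-1$ parallel pipes of rate $\lambda'/M$. For large $M$, at least $M$ pipes leave every nonempty set that avoids $r$. Edmonds' theorem [24] states that under this condition there are $M$ arc-disjoint spanning trees directed toward $r$.

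For $|\alpha|=j+1$, put $B=2^{\lceil(E-jA)t/M\rceil}$ and write
$$z_{i,t,\alpha}=\sum_{l=0}^{M-1}z^{(l)}B^l,\qquad0\le z^{(l)}<B\quad(l<M-1).$$
By Lemma 3, the last digit is $\mathcal O(B)$. Add the $l$-th digits of all agents exactly along the $l$-th tree. Every partial sum is $\mathcal O(nB)$, so a stage-$t$ message has at most $\Psi(E,A)t/M+\mathcal O(\log t)$ bits. The timing argument of Theorem 2 applies, with depths measured in these trees. Thus $r$ approaches the exponent $\bar E$, and the other agents approach $\min\{\bar E,a/d\}$.

Suppose now that $r$ sends on no push link. Apply Theorem 3 with $W=\mathcal V\setminus\{r\}$ and the minimizing set $U$. It gives $E_r^*\le\Phi_\nu(a,\lambda+sa)$, and (3) yields the stated bound. For an agent $i\ne r$, Theorem 3 with $U=W=\{r\}$ gives $E_i^*\le a/d$. This is attained as a supremum when $\lambda\ge a$, since then $\bar E\ge a/d$. ∎

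**Corollary 1.** *Under Assumptions 1 and 2 with $\nu\in(1,\infty]$, an agent has $E_r^*>0$ if and only if the network is strongly connected.*

*Proof.* If the network is strongly connected, apply Theorem 2 with small $E$ and $A_i$. If some agents cannot reach $r$, take them as $U=W$ in Theorem 3 and let $b\to0$. If some agents cannot be reached from $r$, take them as $U=W$ and let $a\to0$. In both cases $\Phi_\nu(a,b)\to0$. ∎

**Remark 1 (quadratic objectives).** If all $f_i$ are known to be quadratic, Theorems 3–5 hold with $\nu=\infty$ and with the sum in (2) restricted to $j\le1$. Indeed, the integers $z_{i,t,\alpha}$ with $|\alpha|\ge3$ vanish and need not be sent. In part (a) of the proof of Theorem 3, one replaces $q$ by $\min\{q,1\}$ and omits the cutoff, which makes the instances quadratic.

## VII. Numerical Illustration

The formula is easy to evaluate. For $b\le a$ we have $\Phi_\nu(a,b)=b/d$. Beyond that, $\Phi_\infty(a,b)$ is piecewise linear in $b$. It equals $qa/d$ at
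$$b=\frac ad\left[\binom{d+q+1}{d+1}-q-1\right],\qquad q=1,2,\dots$$
Each new segment brings one more order of derivatives into the messages. For $d=2$, the root's exponent is twice $a/d$ at $b=3.5a$ and three times $a/d$ at $b=8a$. As $a\to0$ with $b$ fixed,
$$\Phi_\infty(a,b)\sim\big((d+1)!\;b\,(a/d)^d\big)^{1/(d+1)}.$$

Consider a server that broadcasts to any number of workers, each of which has its own push link to it. Take $d=2$ and $P=1$. Take pull variance $25$ and push variance $1$, two of the noise levels used in [1]. Then $a\approx0.0566$ and $\lambda=1$. The following values come from Theorem 5 and Remark 1, not from simulation.

| Objective class | Server exponent | Worker exponent |
|---|---|---|
| Lipschitz Hessians ($\nu=2$) | 0.0566 | 0.0283 |
| Smooth ($\nu=\infty$) | 0.1207 | 0.0283 |
| Quadratic | 0.2170 | 0.0283 |

On the smooth class, the server gains digits more than four times as fast as the workers, and TA-PP uses derivatives up to order five. If the two variances are exchanged, the server's exponent is $0.0283$ in all three classes.

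These results have limits. They are asymptotic and almost sure, and they give no mean square bound. The transient depends on the conditioning and on the network. TA-PP uses channel codes, higher derivatives and an exact trust-region step, so it asks more of the agents and of the noise than the method of [1]. For $\nu=1$ we prove only the upper bound. For networks outside the exact cases of Theorems 4 and 5, our upper and lower bounds need not coincide.
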